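# Limits of tail-based inference for heavy-tailed data with Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bivariate data with Pareto-type margins and a Gaussian copula, Das (2023) estimates the correlation $\rho$ from the $k$ largest values of each coordinate and of their minimum. The method requires $\rho<r=\sqrt{\alpha_2/\alpha_1}$, where $\alpha_1\ge\alpha_2$ are the tail indices. We determine what any estimator based on these three lists can achieve when $k=\lceil n^\kappa\rceil$, $0<\kappa<1$. There are explicit thresholds $\rho_-<r\le\rho_+$. Above $\rho_+$, consistent estimation is impossible even with known Pareto margins. Below $\rho_-$, the optimal error is of order $1/\log n$ if the marginal tails are controlled only up to constant factors. Between the thresholds it is a power of $n$, up to logarithmic factors, and the best power occurs at $\rho=r$. We also find the optimal power under a second order condition of known order. If the selected observations are kept as pairs and no second order condition is imposed, the local minimax mean squared error is asymptotic to $(1-\rho^2)^3\log(n/k)/k$.

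## 1. Introduction

Insurance losses, network degrees and internet traffic often have power-law tails, with different exponents for different variables [6, 19]. A Gaussian copula is a convenient way to join such variables. Das [2] showed that its correlation can be recovered from three tail indices: those of the two coordinates and that of their minimum. This works only below a critical correlation, beyond which the third index is constant.

Das uses the Hill estimator and notes that other tail estimators could replace it. This article asks how much any replacement could gain, in range or in accuracy. We allow arbitrary functions of the same upper order statistics, prove lower bounds, and give estimators that match them.

### 1.1. The model

Let $\boldsymbol X=(X^1,X^2)$ have a Gaussian copula with correlation $\rho\in(-1,1)$. Its margins $F_j$ are continuous, strictly increasing on their supports, and satisfy $\overline F_j(t)\sim\theta_jt^{-\alpha_j}$. This is the *Pareto-tailed Gaussian copula* (P-GC) model of [2]. The coordinates are labelled so that $\alpha_1\ge\alpha_2$.

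**Definition 1.1.** Fix $M>0$ and $\beta\ge0$. The class $\mathcal P(\alpha_1,\alpha_2,\rho)$ consists of the P-GC laws with these parameters for which
$$|\log\theta_j|\le M,\qquad \Big|\log\frac{\overline F_j(t)}{\theta_jt^{-\alpha_j}}\Big|\le Mt^{-\beta},\qquad t\ge1,\ j=1,2. \tag{1.1}$$
Its member with standard Pareto margins $\overline F_j(t)=t^{-\alpha_j}$ is denoted by $P_\rho$.

Every P-GC law satisfies (1.1) with $\beta=0$ and some $M$. For $\beta>0$, (1.1) is a second order condition of the type used in [10].

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d., let $Y_i=\min(X_i^1,X_i^2)\sim G$, and let $k=\lceil n^\kappa\rceil$ with $\kappa\in(0,1)$ fixed. Our main object is
$$\mathcal D_n=\big(X^1_{(i)},\,X^2_{(i)},\,Y_{(i)}\big)_{1\le i\le k},$$
where each sample is sorted separately in decreasing order. These lists determine the three Hill plots used in [2], up to depth $k-1$. Define, for **all** $\rho\in(-1,1)$,
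$$r=\sqrt{\frac{\alpha_2}{\alpha_1}},\qquad \gamma=\frac{\alpha_1+\alpha_2-2\rho\sqrt{\alpha_1\alpha_2}}{1-\rho^2}=\alpha_1\Big(1+\frac{(\rho-r)^2}{1-\rho^2}\Big).$$
The tail index of $Y$ is $\gamma$ for $\rho<r$ and $\alpha_1$ otherwise [2, Theorem 3.1]. Our results involve the exponents
$$p=1-(1-\kappa)\frac{\gamma}{\alpha_1},\qquad q=\min\Big\{\kappa,\frac{2\beta}{2\beta+\gamma}\Big\}\mathbf 1\{\rho<r\},\qquad s=\max(p,q).$$
We have $p\le\kappa$, with equality only at $\rho=r$. Also $p>0$ exactly when $\rho_-<\rho<\rho_+$, where
$$\rho_\pm=(1-\kappa)r\pm\sqrt{\kappa\big(1-(1-\kappa)r^2\big)} .$$
If $\alpha_1>\alpha_2$, then $\rho_-<r<\rho_+<1$. If $\alpha_1=\alpha_2$, then $\rho_-=1-2\kappa$ and $\rho_+=1$.

Theorems 3.1, 3.2 and 4.1 give the following local minimax rates for estimators based on $\mathcal D_n$.

| Margins | Correlation | Optimal error |
|---|---|---|
| $\beta=0$ | $\rho<\rho_-$ | exact order $1/\log n$ |
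| $\beta=0$ | $\rho_-<\rho<\rho_+$ | $n^{-p/2}$, up to powers of $\log n$ |
| $\beta>0$, known | $\rho<\rho_+$ | $n^{-s/2}$, up to powers of $\log n$ |
| any $\beta$ | $\rho>\rho_+$ | no consistent estimator |

### 1.2. Motivation and related literature

The closest work is [2], which builds on tail asymptotics of Das and Fasen-Hartmann [3]. It proves consistency for $\rho<r$, and $\sqrt k$-asymptotic normality under second order conditions, but no lower bound. For $0\ne\rho<r$, the tail of $Y$ contains a nontrivial power of $\log t$ [2, Corollary 2.3]. Its second order term therefore cannot decay polynomially, and the normality result does not reach polynomial $k$.

From the complete sample, $\rho$ can be estimated with asymptotic variance $(1-\rho^2)^2/n$, and Klaassen and Wellner [14] proved this optimal. Tail methods deliberately give up the bulk of the data. Those for asymptotically independent variables [16, 5, 15] usually standardize the margins using the whole sample. This information is absent from $\mathcal D_n$, since the approach of [2] avoids standardization.

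We borrow three ideas. Perturbing a tail at intermediate levels is the lower bound method of Hall and Welsh [10], and $2\beta/(2\beta+\gamma)$ corresponds to their univariate rate. Separately sorted lists form a *broken sample*, for which we use a second moment formula of Bai and Hsing [1], in the general form of Jiao, Wu and Xu [13]; see also [17]. Finally, estimating a copula parameter from one variable, the minimum, and an indicator of which variable is smaller is familiar from semi-competing risks [7, 20].

The contributions are the thresholds and rates in the table, an estimator that works across $\rho=r$, and a tail counterpart of the Klaassen–Wellner bound.

Section 2 collects tail estimates. Section 3 constructs the estimators, and Section 4 gives the lower bounds. Section 5 treats paired extremes, and Section 6 concludes. The longer proofs are in Appendices A and B.

### 1.3. Notations

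| Symbol | Meaning |
|---|---|
| $L,\ \sigma,\ b$ | $\log n,\ \sqrt{1-\rho^2},\ \rho/\sigma$ |
| $\varphi,\ \Phi,\ \overline\Phi$ | standard normal density, distribution function and tail |
| $\Sigma,\ \varphi_\rho$ | correlation matrix with off-diagonal entry $\rho$, and the $\mathcal N(0,\Sigma)$ density |
| $d_{TV},\ d_H^2$ | total variation distance, and $\int(\sqrt{dP}-\sqrt{dP'})^2$ |
| $c,\ C$ | positive constants, independent of $n$, that may change between occurrences |
| $x\asymp y$ | $cy\le x\le Cy$ |
| uniformly on $\Theta$ | uniformly over $(\alpha_1,\alpha_2,\rho)\in\Theta$ and $P\in\mathcal P(\alpha_1,\alpha_2,\rho)$ |

## 2. Probabilities of tail sets

Put $z_j(t)=\Phi^{-1}(F_j(t))$ and $a(t)=(\rho z_1(t)-z_2(t))/\sigma$. Mills' ratio and (1.1) give, uniformly on compact parameter sets,
$$z_j(t)^2=2\alpha_j\log t+O(\log\log t),\qquad \varphi(a(t))=t^{\alpha_1-\gamma}(\log t)^{O(1)}. \tag{2.1}$$
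Moreover, $a(t)$ tends to $-\infty$, $0$ or $+\infty$ according as $\rho<r$, $\rho=r$ or $\rho>r$.

Let $\widehat C_\rho$ be the Gaussian survival copula, and put $\Lambda(\rho,x,y)=-\log\widehat C_\rho(e^{-x},e^{-y})$.

**Lemma 2.1.** *The function $\Lambda$ is strictly decreasing in $\rho$. Let $x\to\infty$ with $(\rho,y/x)$ in a compact subset of $(-1,1)\times(0,\infty)$ on which $\rho<\min(\sqrt{y/x},\sqrt{x/y})$. Then*
$$\Lambda=\frac{x+y-2\rho\sqrt{xy}}{\sigma^2}+O(\log x),\qquad \partial_x\Lambda\asymp\partial_y\Lambda\asymp1,\qquad -\partial_\rho\Lambda\asymp x .$$
*In particular, $\overline G(t)=t^{-\gamma}(\log t)^{O(1)}$ uniformly on compact subsets of $\{\rho<r\}$.*

*Proof.* Let $z=(\overline\Phi^{-1}(e^{-x}),\overline\Phi^{-1}(e^{-y}))$, $w=\Sigma^{-1}z$ and $S=e^{-\Lambda}$. Plackett's identity [18] states that $\partial_\rho S=\varphi_\rho(z)$, which is positive. In the stated range $w_1\asymp w_2\asymp\sqrt x$, so
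$$S=\varphi_\rho(z)\int_{v>0}e^{-w^\top v-v^\top\Sigma^{-1}v/2}\,dv\asymp\frac{\varphi_\rho(z)}{x}. \tag{2.2}$$
The corresponding one-dimensional integrals give $-\partial_{z_j}S\asymp\varphi_\rho(z)/\sqrt x$. Finally, $z_1^2=2x+O(\log x)$ and $dz_1/dx\asymp x^{-1/2}$, and likewise for $z_2$. ∎

For a standard normal $Z$, define $Q(a,b,z)=\mathbb E[\Phi(a+b(Z-z))\mid Z>z]$. This function is strictly increasing in $a$ and in $b$. Gaussian regression gives
$$\mathbb P(X^2>t\mid X^1=t)=\Phi(a(t)),\qquad \mathbb P(X^2>t\mid X^1>t)=Q(a(t),b,z_1(t)). \tag{2.3}$$
Thus these two probabilities and $F_1(t)$ determine $\rho$, whatever $F_2$ may be.

**Lemma 2.2.** *For bounded $b$, $z\ge1$ and $z+ab\asymp z$,*
$$\partial_aQ\asymp\varphi(a),\qquad \partial_bQ\asymp\varphi(a)/z,\qquad |\partial_zQ|+Q(1-Q)\le C\varphi(a).$$

*Proof.* The derivatives in $a$ and $b$ equal
$$\varphi(a)\frac{\varphi(z)}{\overline\Phi(z)}\int_0^\infty w^l e^{-(z+ab)w-(1+b^2)w^2/2}\,dw$$
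with $l=0$ and $l=1$, respectively. This gives the first two claims. Since $\mathbb P(Z>z+w\mid Z>z)\le e^{-zw}$,
$$|Q-\Phi(a)|\le|b|\int_0^\infty\varphi(a+bw)e^{-zw}\,dw\le C\varphi(a)/z.$$
The last claim now follows from $\Phi(a)\overline\Phi(a)\le2\varphi(a)$ and the identity $\partial_zQ=(Q-\Phi(a))\varphi(z)/\overline\Phi(z)-b\,\partial_aQ$. ∎

## 3. Parameter estimation

For an i.i.d. sample $\xi_1,\dots,\xi_n$ from any continuous $F$, Chernoff's inequality and a union bound show that, with probability $1-O(1/n)$,
$$\big|\log\big(n\overline F(\xi_{(i)})/i\big)\big|\le C\sqrt{L/i}\qquad\text{for all }L^2\le i\le k. \tag{3.1}$$

### 3.1. Estimation from ties

For $k/2<i\le k$, put
$$\Delta_i=\mathbf 1\big\{X^1_{(i)}\in\{Y_{(1)},\dots,Y_{(k)}\}\big\},\qquad N_i=\#\{l:Y_l>X^1_{(i)}\}.$$
Since $N_i\le i-1$, both are functions of $\mathcal D_n$. Almost surely, $\Delta_i=1$ exactly when the observation supplying $X^1_{(i)}$ has $X^2>X^1$. Hence $\Delta_i$ and $N_i/(i-1)$ estimate the two probabilities in (2.3).

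Let $\hat z_i=\overline\Phi^{-1}(i/n)$. For $b'\in\mathbb R$, let $\hat a_i(b')\in[-\infty,\infty]$ solve $Q(\hat a_i(b'),b',\hat z_i)=N_i/(i-1)$. It is nonincreasing in $b'$. With sums over $k/2<i\le k$, define
$$\hat b=\inf\Big\{b':\sum_i\Phi(\hat a_i(b'))\le\sum_i\Delta_i\Big\},\qquad \hat\rho_T=\sin(\arctan\hat b).$$
No tail index is estimated in this construction.

**Theorem 3.1.** *Let $\beta\ge0$ and let $\Theta$ be a compact subset of $\{\rho_-<\rho<\rho_+\}$. There is a constant $C$ such that, uniformly on $\Theta$,*
$$\mathbb P\big(|\hat\rho_T-\rho|>n^{-p/2}L^C\big)\to0 .$$

*Proof.* Write $a_i=a(X^1_{(i)})$, $u_i=z_1(X^1_{(i)})$ and $Q_i=Q(a_i,b,u_i)$. On the event (3.1) we have $\alpha_1\log X^1_{(i)}=(1-\kappa)L+O(1)$. Note that $z_1(t)+a(t)b=(z_1(t)-\rho z_2(t))/\sigma^2$ and $\rho r<1$. Thus (2.1) gives, for a suitable $C_1$,
$$|\hat z_i-u_i|\le Ck^{-1/2},\qquad u_i+a_ib\asymp u_i\asymp\sqrt L,\qquad k\varphi(a_i)\ge m:=n^pL^{-C_1}.$$

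Given $X^1_{(i)}$, the count $N_i$ is binomial with parameters $i-1$ and $Q_i$. By Bernstein's inequality, Lemma 2.2 and a union bound, with probability tending to one,
$$\Big|\frac{N_i}{i-1}-Q_i\Big|\le C\varphi(a_i)\sqrt{L/m}\qquad\text{for all }i. \tag{3.2}$$

Set $\eta=L/\sqrt m$ and $\delta=L^2/\sqrt m$. Both decay polynomially. Along the segment from $(a_i,b,u_i)$ to $(a_i-\eta,b+\delta,\hat z_i)$, Lemma 2.2 therefore applies and $\varphi(a)\sim\varphi(a_i)$. Since $m\le k$,
$$Q(a_i-\eta,b+\delta,\hat z_i)-Q_i\ge\varphi(a_i)\Big(\frac{c\delta}{\sqrt L}-C\eta-\frac C{\sqrt k}\Big)\ge c\,\varphi(a_i)\frac{L^{3/2}}{\sqrt m}.$$
Comparison with (3.2) gives $\hat a_i(b+\delta)<a_i-\eta$. In the same way, $\hat a_i(b-\delta)>a_i+\eta$. With $V=\sum_i\varphi(a_i)\ge m/2$, it follows that
$$\sum_i\Phi(\hat a_i(b+\delta))+\frac{\eta V}2\le\sum_i\Phi(a_i)\le\sum_i\Phi(\hat a_i(b-\delta))-\frac{\eta V}2 .$$

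Given all first coordinates, the $\Delta_i$ are independent Bernoulli variables with means $\Phi(a_i)$. Their sum has variance at most $2V$. By Chebyshev's inequality, it differs from its mean by less than $\eta V/2$, except with probability at most $16/L^2$. On these events $|\hat b-b|\le\delta$, and so $|\hat\rho_T-\rho|\le\delta$. ∎

### 3.2. Estimation from a quantile of the minimum

For $\rho<r$ we can instead extrapolate the margins, as in Weissman [21], and invert the exact copula.

If $\beta>0$, let $j$ be the largest integer in $[1,k/2]$ with $Y_{(j)}\ge j^{1/(2\beta)}$, and put $\hat\alpha_l=\log2/\log(X^l_{(j)}/X^l_{(2j)})$. If $\beta=0$, take $j=1$ and $\hat\alpha_l=L/\log X^l_{(1)}$, in the spirit of de Haan and Resnick [9]. In both cases let $\hat\rho_Q$ solve
$$\Lambda(\hat\rho_Q,\hat x_1,\hat x_2)=\log(n/j),\qquad \hat x_l=\log(n/j)+\hat\alpha_l\log\big(Y_{(j)}/X^l_{(j)}\big).$$
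Set $\hat\rho_Q=0$ if any step is undefined.

**Theorem 3.2.** *The following hold uniformly on each compact subset of $\{\rho<r\}$.*

*(i) If $\beta>0$, then $\mathbb P(|\hat\rho_Q-\rho|>n^{-q/2}L^C)\to0$ for some $C$.*

*(ii) If $\beta=0$, then $\hat\rho_Q-\rho=O_P(1/L)$. This estimator uses only the three sample maxima.*

*Proof.* (i) Work on the event that (3.1) holds for all three samples. By Lemma 2.1, $Y_{(i)}=(n/i)^{1/\gamma}L^{O(1)}$ for $L^2\le i\le k$. Hence $j\ge n^qL^{-C}$. Since $\gamma>\alpha_1\ge\alpha_2$, we also have $X^l_{(2j)}\ge Y_{(j)}$ for large $n$. At each of $Y_{(j)}$, $X^l_{(2j)}$ and $X^l_{(j)}$, the error in (1.1) is therefore at most $M/\sqrt j$.

Put $\epsilon=\sqrt{L/j}$ and $x_l=-\log\overline F_l(Y_{(j)})$. From (3.1),
$$\hat\alpha_l=\alpha_l+O(\epsilon),\qquad \hat x_l=x_l+O(\epsilon L),\qquad \Lambda(\rho,x_1,x_2)=\log(n/j)+O(\epsilon L). \tag{3.3}$$
Here $x_l\asymp L$ and $x_2/x_1\to r^2$. By Lemma 2.1, $\Lambda(\rho,\hat x_1,\hat x_2)=\log(n/j)+O(\epsilon L)$, and the slope of $\Lambda(\cdot,\hat x_1,\hat x_2)$ is of order $-L$ near $\rho$. The root thus exists and lies within $O(\epsilon)$ of $\rho$.

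(ii) For each of the three samples, $\log(n\overline F(\xi_{(1)}))=O_P(1)$. Together with (1.1), this gives (3.3) in probability with $\epsilon=1/L$. The last step is unchanged. ∎

## 4. Lower bounds

The next theorem shows that these estimators essentially exhaust the information in $\mathcal D_n$. In each part, the two laws have the same $\alpha_1,\alpha_2$ and have $\theta_1=\theta_2=1$. Knowing these parameters therefore does not help.

**Theorem 4.1.** *Fix $\alpha_1\ge\alpha_2$ and $\rho$. Consider the following cases, where $C$ is sufficiently large and $c$ is sufficiently small:*

*(i) $\rho>\rho_+$, and $\delta_n$ is any constant in $(0,1-\rho)$;*

*(ii) $s>0$, and $\delta_n=n^{-s/2}L^{-C}$;*

*(iii) $\beta=0$, $\rho<\rho_-$, and $\delta_n=c/L$.*

*In each case there are laws $P_n'\in\mathcal P(\alpha_1,\alpha_2,\rho+\delta_n)$, for large $n$, such that the total variation distance between the distributions of $\mathcal D_n$ under $P_\rho$ and $P'_n$ tends to zero. When $\rho\ge r$, one may take $P_n'=P_{\rho+\delta_n}$. Consequently, every estimator $\hat\rho$ based on $\mathcal D_n$ satisfies*
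$$\liminf_{n\to\infty}\ \max_{P\in\{P_\rho,P_n'\}}P\big(|\hat\rho-\rho(P)|\ge\delta_n/2\big)\ge\tfrac12 .$$

The proof is in Appendix A.1. Part (ii) is matched up to logarithms by $\hat\rho_T$ when $p\ge q$, and by $\hat\rho_Q$ when $q>p$. Part (iii) is matched by Theorem 3.2(ii).

**Corollary 4.2.** *Suppose instead that the lists have length $n^{o(1)}$. Then no estimator is consistent at two distinct values $\rho>r$, even with known Pareto margins. For $\beta=0$ and $\rho<r$, the optimal error has exact order $1/\log n$.*

*Proof.* For every $\kappa>0$, such lists are eventually functions of $\mathcal D_n$. Since $\rho_\pm\to r$ as $\kappa\downarrow0$, Theorems 4.1 and 3.2(ii) apply. ∎

So for lists of subpolynomial length, the threshold $r$ of [2] cannot be raised by any method. For lists of polynomial length it can be raised to $\rho_+$ and no further.

**Example 4.3.** The simulations in [2] use tail indices $3$ and $2$, so $r\approx0.816$. Take $\kappa=1/2$ and $\beta=0$. Then $\rho_-\approx-0.169$ and $\rho_+\approx0.986$. The optimal error has order $1/\log n$ at $\rho=-0.4$. The exponent $p/2$ is about $0.177$ at $\rho=0.3$ and about $0.241$ at $\rho=0.9$. Of these three simulated correlations, the one outside the theory of [2] is thus asymptotically the easiest.

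## 5. Estimation from paired extremes

We now ask what is gained by keeping the pairing. Let $\mathcal D_n^+$ be the set of vectors $\boldsymbol X_i$ for which at least one of $X^1_i,X^2_i,Y_i$ is among the $k$ largest values of its sample. Both thresholds then disappear, but the rate $\sqrt k$ is still unattainable uniformly.

**Theorem 5.1.** *Let $\beta=0$, fix $\alpha_1\ge\alpha_2$, and let $U\subset(-1,1)$ be any compact interval of positive length. With the infimum taken over all estimators based on $\mathcal D_n^+$,*
$$\lim_{n\to\infty}\ \frac{k}{\log(n/k)}\ \inf_{\hat\rho}\ \sup_{\rho\in U}\ \sup_{P\in\mathcal P(\alpha_1,\alpha_2,\rho)}\frac{\mathbb E_P(\hat\rho-\rho)^2}{(1-\rho^2)^3}=1 .$$

The proof is in Appendix A.2. The upper bound uses only ranks within the observations selected by $X^1$ and within those selected by $X^2$. The observations selected by the minimum do not improve even the constant.

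### 5.1. A third coordinate

The logarithmic loss disappears when a third variable is available.

**Proposition 5.2.** *Consider a trivariate Gaussian copula with continuous margins, whose correlation matrix lies in a compact convex set of positive definite correlation matrices. From the vectors that are among the $k$ largest in some coordinate, this matrix can be estimated with mean squared error $O(1/k)$, uniformly over the set and the margins.*

The proof is in Appendix A.3.

## 6. Conclusion

We close with the scope of these results.

(i) The lower bounds concern $\mathcal D_n$ and $\mathcal D_n^+$. They do not apply to procedures that also use the bulk of the sample, for instance through full-sample ranks.

(ii) The powers of $\log n$ in Theorems 3.1, 3.2(i) and 4.1(ii) are not optimized. The boundary $\rho=\rho_+$ is not settled, nor is $\rho=\rho_-$ when $\beta=0$.

(iii) Which of $\hat\rho_T$ and $\hat\rho_Q$ is optimal depends on the parameter region. We have not studied a data-driven choice between them, adaptation to $\beta$, or finite-sample performance.

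## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

We reveal in full the observations falling in a small set $D$. The remaining data split into nearly independent lists, whose laws barely change under the alternative.

Write $\delta=\delta_n$, $\rho'=\rho+\delta$, $P=P_\rho$ and $P'=P_n'$. We work with $\xi=(\log X^1,\log X^2)$ and $\underline\xi=\min(\xi^1,\xi^2)$. Put $\zeta_j(x)=\overline\Phi^{-1}(e^{-\alpha_jx})$. Under $P$, the vector $(\zeta_1(\xi^1),\zeta_2(\xi^2))$ has density $\varphi_\rho$. For $x\asymp L$ we have $\zeta_j(x)\asymp\sqrt L$ and $\zeta_j'(x)\asymp1/\sqrt L$.

**Step 1: thresholds.** Define $t_1\le t_2$ by $e^{-\alpha_jt_j}=8k/n$. If $\rho\ge r$, put $t_0=t_1$. Then (2.3) gives $P(\underline\xi>t_0)\ge2k/n$ for large $n$. If $\rho<r$, define $t_0$ by $P(\underline\xi>t_0)=2k/n$, so that $t_0\sim(1-\kappa)L/\gamma$.

We speak of the *simple case* if $\rho\ge r$ or $s=\kappa$, and then put $t^*=t_0$. Otherwise $\rho<r$ and $q=2\beta/(2\beta+\gamma)<\kappa$, and we put
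$$t^*=\begin{cases}\min\{t_1-C_0\log L,\ L/(2\beta+\gamma)\}&\text{in part (ii)},\\ t_1-C_0\log L&\text{in part (iii)}.\end{cases}$$
The constant $C_0$ is chosen in Step 4. For large $n$, $t_0\le t^*\le t_1$. Define
$$D=\{\xi^1>t_1,\ \xi^2<\xi^1\}\ \text{ if }\rho>r,\qquad D=\{\underline\xi>t^*\}\ \text{ if }\rho\le r.$$

For $\rho>r$, (2.1) and (2.3) give $P(D)\le\int_{t_1}^\infty e^{-\gamma x}x^C\,dx\le n^{p-1}L^{C}$. For $\rho<r$, Lemma 2.1 gives $P(D)=e^{-\gamma t^*}L^{O(1)}$. For $\rho=r$, $P(D)\le8k/n$. Hence, for some $C_1>0$ not depending on $\delta$,
$$nP(D)\to0\ \text{ in (i) and (iii)},\qquad nP(D)\le n^sL^{C_1}\ \text{ in (ii)}. \tag{A.1}$$
In (ii) we take $\delta=n^{-s/2}L^{-C}$ with $C\ge C_1+2$.

**Step 2: the alternative.** Under $P'$, let $(\psi(\xi^1),\psi(\xi^2))$ have the law that $\xi$ has under $P_{\rho'}$, for an increasing bijection $\psi$. In the simple case, $\psi$ is the identity.

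Otherwise, let $\Gamma_\rho(y)=\Lambda(\rho,\alpha_1y,\alpha_2y)=-\log P_\rho(\underline\xi>y)$ and $\psi_0=\Gamma_{\rho'}^{-1}\circ\Gamma_\rho$. Lemma 2.1 gives $|\psi_0(y)-y|\le C\delta L$ for $y\asymp L$. The density of $\underline\xi$ under $P_\rho$ is
$$g_\rho(y)=\sum_{j=1}^2\alpha_je^{-\alpha_jy}\,\overline\Phi\Big(\frac{\zeta_{3-j}(y)-\rho\zeta_j(y)}{\sigma}\Big).$$
Since $|(\log\overline\Phi)'(x)|\le1+|x|$, we have $|\partial_y\log g_\rho|\le C$ and $|\partial_\rho\log g_\rho|\le CL$ for $y\asymp L$. Therefore $\psi_0'(y)=g_\rho(y)/g_{\rho'}(\psi_0(y))=1+O(\delta L)$.

Take a smooth $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to one on $[t_0,t^*]$ and zero outside $[t_0-1,t^*+1]$. Put $\psi(y)=y+\chi(y)(\psi_0(y)-y)$. Then
$$|\psi(y)-y|+|\psi'(y)-1|\le C\delta L. \tag{A.2}$$
Thus $\psi$ is increasing for large $n$ in (ii), and for small $c$ in (iii).

The new margins are $P'(\xi^j>x)=e^{-\alpha_j\psi(x)}$. They satisfy (1.1) with $\theta_j=1$ provided $C\delta L\le Me^{-\beta(t^*+1)}$. This holds in (ii) because $e^{-\beta t^*}\ge n^{-q/2}\ge n^{-s/2}$, and in (iii) for small $c$.

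A common increasing map commutes with the minimum. Consequently:

- in all cases, the law of $\xi^j$ restricted to $(t_j,\infty)$ is the same under $P$ and $P'$;
- outside the simple case, $P'(\underline\xi>y)=P(\underline\xi>y)$ for all $y\in[t_0,t^*]$.

In particular, $nP'(D)\to0$ in (iii). This also holds in (i), by Step 1 applied to $\rho'>\rho_+$.

**Step 3: four lists.** To each observation attach four variables. Each takes a dummy value $*$ unless the stated condition holds, in which case we call it *active*:
$$R=\xi\ \text{ on }D,\qquad A_j=\xi^j\ \text{ on }\{\xi^j>t_j\}\setminus D\quad(j=1,2),\qquad B=\underline\xi\ \text{ on }\{t_0<\underline\xi\le t^*\}.$$
Let $\mathcal E_n$ consist of the four separate unordered samples.

The lists of $R$ and $A_j$ determine all values of $\xi^j$ above $t_j$. If $\rho\le r$, the lists of $R$ and $B$ determine all minima above $t_0$. If $\rho>r$, those of $R$ and $A_1$ do so: outside $D$, the variable $A_1$ is active exactly when $\underline\xi>t_0$, and then equals $\underline\xi$.

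Thus $\mathcal D_n$ is a function of $\mathcal E_n$ whenever each of these three thresholds is exceeded at least $k$ times. That event is determined by $\mathcal E_n$ and has $P$-probability tending to one. It suffices to show that the laws of $\mathcal E_n$ under $P$ and $P'$ merge in total variation.

**Step 4: the lists are asymptotically independent.** We apply Lemma B.1 successively to the pairs
$$\big(R,(A_1,A_2,B)\big),\qquad\big((A_1,A_2),B\big),\qquad(A_1,A_2),$$
where a tuple is active if one of its entries is. Each variable is active with probability tending to zero. By (B.1), we need only show that the integral $\mathcal J$, taken over the region where both members are active, tends to zero.

We argue under $P$. The same argument applies under $P'$ after transforming by $\psi$. This replaces $\rho$ by $\rho'$, fixes $t_1$ and $t_2$, and moves $t_0$ and $t^*$ by $O(1)$. The estimates are locally uniform in $\rho$. We use the coordinates $v_j=\zeta_j(\xi^j)$ and put $u=\zeta_1(t_1)=\zeta_2(t_2)$.

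*First pair.* Its members are never both active, so $\mathcal J=0$.

*Second pair.* In the simple case $B$ is never active. Otherwise $\rho<r$, and $A_1,A_2$ are never both active. Consider the part where $A_1$ and $B$ are active. There $v_1>u$ and $v_2=\zeta_2(y)$, where $y=B\in(t_0,t^*]$. The integrand is
$$\frac{\varphi_\rho(v)}{f_A(v_1)}\cdot\frac{\varphi_\rho(v)}{f_B(v_2)},$$
where the marginal subdensities satisfy
$$f_A(v_1)=\int_{-\infty}^{\zeta_2(t^*)}\varphi_\rho(v_1,x)\,dx,\qquad f_B(v_2)\ge\int_{\zeta_1(y)}^\infty\varphi_\rho(x,v_2)\,dx .$$

A standard normal density conditioned on $(-\infty,x]$ is at most $1+|x|$. So the first factor is at most $Cv_1$. The second is at most the $\mathcal N(\rho v_2,\sigma^2)$ density conditioned to exceed $\zeta_1(y)$. Since $\zeta_1(y)-\rho\zeta_2(y)\asymp\sqrt L$, this is at most $C\sqrt L\,e^{-c\sqrt L(v_1-\zeta_1(y))}$.

Also $u-\zeta_1(y)\ge cC_0(\log L)/\sqrt L$, and $v_2$ ranges over an interval of length $O(\sqrt L)$. This part of $\mathcal J$ is therefore $O(L^{1-cC_0})$, with $c$ independent of $C_0$.

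The part where $A_2$ and $B$ are active obeys the same bound. Indeed $\zeta_2(y)-\rho\zeta_1(y)\asymp\sqrt L$ because $\rho<r$, and $\zeta_2(y)\le\zeta_1(y)$. A large $C_0$ gives $\mathcal J\to0$.

*Third pair.* If $\rho\le r$, then $\mathcal J=0$. If $\rho>r$, then for large $x$,
$$P(\xi^2\ge x\mid\xi^1=x)\ge\tfrac12,\qquad P(\xi^1\le x\mid\xi^2=x)\ge\tfrac12 .$$
So on $(t_j,\infty)$ the subdensity of $A_j$ is at least half the density of $\xi^j$. Hence
$$\mathcal J\le4\int_{v_1,v_2>u}\frac{\varphi_\rho(v)^2}{\varphi(v_1)\varphi(v_2)}\,dv\to0,$$
because $2\Sigma^{-1}-I$ is positive definite.

Under both $P$ and $P'$, the law of $\mathcal E_n$ is thus within $o(1)$, in total variation, of the product of its four marginals.

**Step 5: comparison of the marginals.** By Step 2, $B$ has the same law under $P$ and $P'$. For each of $R,A_1,A_2$, the two laws are within $P(D)+P'(D)$ in total variation. In (i) and (iii) this is $o(1/n)$, which proves those parts.

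For (ii), let $f$ and $f'$ be the densities of $\xi$ under $P$ and $P'$. Then $f=f_\rho$ and $f'(x,y)=f_{\rho'}(\psi(x),\psi(y))\psi'(x)\psi'(y)$, where
$$f_\rho(x,y)=\alpha_1\alpha_2e^{-\alpha_1x-\alpha_2y}\frac{\varphi_\rho(\zeta_1(x),\zeta_2(y))}{\varphi(\zeta_1(x))\varphi(\zeta_2(y))}.$$
On the rectangle $\{|\zeta_1|,|\zeta_2|\le2\sqrt L\}$ we have $|\partial_\rho\log f_\rho|\le CL$. There, the derivative of $\log f_\rho$ in either coordinate is bounded whenever that coordinate is of order $L$. The rectangle is preserved by $\psi$, so its complement has probability $O(n^{-2})$ under both laws. With (A.2), this gives a function $h\ge0$ such that
$$|f'-f|\le\eta f+h,\qquad \eta=C\delta L,\qquad \int h=O(n^{-2}).$$

For $x>t_1$, let $f_A(x)$ and $f_D(x)$ be the integrals of $f(x,\cdot)$ outside and inside $D$. Define $f_A'$ and $f_D'$ likewise, and put $h_1(x)=\int h(x,y)\,dy$. By Step 2, $f_A+f_D=f_A'+f_D'$. Therefore
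$$d:=|f_A'-f_A|=|f_D'-f_D|\le\eta\min(f_A,f_D)+h_1 .$$
Considering which of the two terms on the right is larger, we obtain
$$\big(\sqrt{f_A'}-\sqrt{f_A}\big)^2\le\min(d^2/f_A,\ d)\le4\eta^2f_D+2h_1 .$$
The atom at $*$ contributes at most $2(\int d)^2$ to $d_H^2$. Thus the two laws of $A_1$ satisfy
$$d_H^2\le C\big(\eta^2P(D)+n^{-2}\big).$$
The same bound holds for $A_2$. It also holds for $R$, since $(\sqrt{f'}-\sqrt f)^2\le4\eta^2f+2h$. By (A.1) and the choice of $\delta$, the bound is $o(1/n)$. The total variation distance between $n$-fold products is at most $\sqrt n\,d_H$, which proves (ii).

Finally, an estimator defines a test between $P$ and $P'$ by choosing the nearer of $\rho$ and $\rho'$. Its two error probabilities sum to at least $1-o(1)$, which gives the last assertion. ∎

### A.2. Proof of Theorem 5.1

**Lower bound.** Fix an interior point $\rho\ne r$ of $U$. We use the Gaussian coordinates $v_j=z_j(X^j)$ of $P_\rho$. Put $k'=k(1+1/L)$, define $u$ by $\overline\Phi(u)=k'/n$, and let $D_j=\{v_j>u\}$ for $j=1,2$.

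Let $D_3=\{Y>t\}$, with $t$ chosen as follows. If $\rho>r$, take $z_1(t)=u$. Then $D_3\subset D_1$ and, by (2.1) and (2.3), $P_\rho(D_3)=(1-O(n^{-c}))k'/n$. If $\rho<r$, take $P_\rho(D_3)=k'/n$. Then $D_3=\{v>v^*\}$, where $v_j^*=z_j(t)$ and
$$v^*_j/u\to\sqrt{\alpha_j/\gamma}\in(\rho,1).$$
For $0\le\rho<r$, the lower inequality follows from $\sigma^2(\alpha_2-\rho^2\gamma)=\alpha_1(r-\rho)(r+\rho-2\rho^2r)>0$. Put $D=D_1\cup D_2\cup D_3$.

For $|\delta|\le\bar\delta:=n^{-\kappa/4}$, consider the densities
$$f_\delta(v)=\varphi_{\rho+\delta}\big(v_1+\delta h_1(v_1),\,v_2+\delta h_2(v_2)\big)\prod_{j=1}^2\big(1+\delta h_j'(v_j)\big).$$
Here the $h_j$ are smooth, supported in $[-2u,2u]$, and satisfy $|h_j|\le Cu$ and $|h_j'|\le C$. The marginal log-tails change by $O(\bar\delta L)$, and only on a bounded set. So these laws belong to $\mathcal P(\alpha_1,\alpha_2,\rho+\delta)$ for large $n$. With $w=\Sigma^{-1}v$, the score at $\delta=0$ is
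$$\ell(v)=w_1w_2+\rho/\sigma^2-h_1w_1-h_2w_2+h_1'+h_2'=O(L+|v|^2).$$
Wherever $h_2(v_2)=(x_0-\rho v_2)/\sigma^2$ for a constant $x_0$, this reduces to
$$\ell(v)=w_2(v_1-x_0)/\sigma^2-h_1w_1+h_1'. \tag{A.3}$$

Let $\bar u=\mathbb E[Z\mid Z>u]$. If $\rho<r$, also let $w^*=\Sigma^{-1}v^*$ and $\lambda=w_2^*/(\sigma^2w_1^*)\asymp1$. We prescribe the $h_j$ on intervals of radius $\epsilon u$:

- around $u$, $h_1=h_2=0$;
- around $\rho u$, $h_1(x)=h_2(x)=(\bar u-\rho x)/\sigma^2$;
- if $\rho<r$, $h_1(x)=\lambda(x-v_1^*+1/w_1^*)$ around $v_1^*$, and $h_2(x)=(v_1^*-\rho x)/\sigma^2$ around $v_2^*$.

For small fixed $\epsilon$, the intervals for each function are separated by gaps of order $u$. Extensions with the required bounds therefore exist.

Given $D_1$, the point $v$ lies within $\epsilon u$ of $(u,\rho u)$ except with probability $O(n^{-c})$. By the Cauchy–Schwarz inequality, the exceptional part contributes $O(n^{-c})$ to $\mathbb E[\ell^2\mid D_1]$, with a smaller $c$. On the main part, (A.3) gives $\ell=w_2(v_1-\bar u)/\sigma^2$. Here $w_2\sim\mathcal N(0,\sigma^{-2})$ is independent of $v_1$, and $\operatorname{Var}(Z\mid Z>u)\sim u^{-2}$. The same reasoning applies to $D_2$, so
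$$\mathbb E[\ell^2\mid D_j]\sim\sigma^{-6}u^{-2},\qquad j=1,2 .$$

If $\rho<r$, then near $v^*$, (A.3) gives
$$\ell=(v_1-v_1^*)\Big(\frac{w_2}{\sigma^2}-\lambda w_1\Big)+\lambda\Big(1-\frac{w_1}{w_1^*}\Big)=O\Big(|v-v^*|^2+\frac{|v-v^*|}u\Big).$$
By (2.2), the conditional density on $D_3$ is at most $Cu^2e^{-cu|v-v^*|}$. Hence $\mathbb E[\ell^2\mid D_3]=O(u^{-4})$.

On $\{|v|\le C\sqrt L\}$ we have $f_\delta/f_0=1+O(\bar\delta L)$ and $\partial_\delta\log f_\delta=\ell+O(\bar\delta L)$. For large $C$, the complement contributes $O(n^{-2})$ to all probabilities and second moments of the score.

Now observe each point in full if it falls in $D$, and as $*$ otherwise. By Cauchy–Schwarz, the Fisher information from the atom is at most $P_{f_\delta}(D)/P_{f_\delta}(D^c)=o(1)$ times that from $D$. The total information is thus at most
$$I_n=(1+o(1))\frac{2k}{\sigma^6u^2}=(1+o(1))\frac{k}{\sigma^6\log(n/k)},$$
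uniformly in $|\delta|\le\bar\delta$.

By Chernoff's inequality, each of $D_1,D_2,D_3$ contains at least $k$ points except with probability $O(n^{-2})$. On that event the censored sample determines $\mathcal D_n^+$. We may assume $|\hat\rho|\le1$, so the exceptional event changes the risk by $O(n^{-2})$.

The van Trees inequality [8], with the squared cosine prior, states that information at most $I_n$ on $[-\bar\delta,\bar\delta]$ forces a maximal mean squared error of at least $(I_n+\pi^2/\bar\delta^2)^{-1}$. Since $\bar\delta^{-2}=o(I_n)$, the lower bound follows.

**Upper bound.** Let $J_1,J_2$ be polynomials on $[0,1]$ with integral zero and $L^2$ norm one. Polynomials are dense in $L^2$, so they can be chosen to make
$$\nu=\int_0^1J_1(x)\log\frac1{1-x}\,dx\ \int_0^1J_2(x)\Phi^{-1}(x)\,dx$$
arbitrarily close to one.

For a bivariate law $H$ with continuous margins $H_1,H_2$, put $\tau(H)=\int J_1(H_1)J_2(H_2)\,dH$. Write each power of $H_j$ as the expectation of a product of indicators. This shows that $\tau$ is the mean of a bounded kernel of fixed degree that depends only on ranks. Let $T_j$ be the corresponding U-statistic, computed from the $k$ observations with the largest $X^j$.

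For $k$ i.i.d. points from $H$, Hoeffding's decomposition [12] writes this U-statistic as $\tau(H)$, plus the sample mean of its influence function $g_H$, plus a remainder of $L^2$ norm $O(1/k)$. Since the kernel is bounded,
$$|\tau(H)-\tau(H')|+\sup|g_H-g_{H'}|\le C\,d_{TV}(H,H'). \tag{A.4}$$
If $H$ is a product law, then $g_H=J_1(H_1)J_2(H_2)$, because $\int J_1=\int J_2=0$.

Now define $u$ by $\overline\Phi(u)=k/n$. Write the latent normal variables as $Z_i$ and $\rho Z_i+\sigma\varepsilon_i$, and put $u'=Z_{(k+1)}$. Let $W_x$ have the law of $Z-x$ given $Z>x$. Let $H_{b,x}$ be the law of $(W_x,bW_x+\varepsilon)$, with $\varepsilon$ an independent standard normal. Given $u'$, the observations used by $T_1$ are i.i.d. from $H_{b,u'}$, up to increasing maps of the coordinates.

We have $d_{TV}(H_{b,x},H_{0,x})\le|b|\,\mathbb EW_x\le C/x$ for $x\ge1$. So (A.4) gives
$$g_{H_{b,x}}(W_x,bW_x+\varepsilon)=\omega_x(x+W_x)\,J_2(\Phi(\varepsilon))+O_{L^2}(1/x), \tag{A.5}$$
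where $\omega_x(z)=J_1(1-\overline\Phi(z)/\overline\Phi(x))\mathbf 1\{z>x\}$.

The laws of $W_x$ form an exponential family in $x$ with variance at most one. Hence
$$d_{TV}(W_{u'},W_u)\le\min(1,|u'-u|)=O_{L^2}\big((kL)^{-1/2}\big). \tag{A.6}$$
The last estimate holds because $\overline\Phi(u')/\overline\Phi(u)=1+O_{L^2}(k^{-1/2})$, and this ratio lies in $[1/2,2]$ except with probability $O(e^{-ck})$. Likewise, $\mathbb E\sum_i(\omega_{u'}(Z_i)-\omega_u(Z_i))^2=O(\sqrt k)$. The variables $J_2(\Phi(\varepsilon_i))$ are centred and independent of the $Z_i$. Combining these facts,
$$T_1=\mu_n(b)+\frac1k\sum_{i=1}^n\omega_u(Z_i)J_2(\Phi(\varepsilon_i))+o_{L^2}(k^{-1/2}),\qquad \mu_n(b):=\tau(H_{b,u}),$$
uniformly in $\rho\in U$ and in the margins.

The symmetric expansion holds for $T_2$. Each leading term has variance $1/k$. Their covariance is at most $Cnk^{-2}\widehat C_\rho(k/n,k/n)=o(1/k)$ in absolute value. So $\overline T=(T_1+T_2)/2$ satisfies $\mathbb E(\overline T-\mu_n(b))^2\sim1/(2k)$. The leading terms have fourth moments $O(k^{-2})$, so $k(\overline T-\mu_n(b))^2$ is uniformly integrable.

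The function $\mu_n$ is known. The score of $H_{b,u}$ in $b$ is $W_u\varepsilon$, and $uW_u$ converges to a standard exponential variable with all moments. By (A.5), uniformly in $\rho\in U$,
$$\mu_n'(b)=\mathbb E\big[g_{H_{b,u}}W_u\varepsilon\big]=(\nu+o(1))/u .$$
Choose $\hat\rho\in U$ to minimize $|\overline T-\mu_n(b(\hat\rho))|$. Since $d\rho/db=\sigma^3$, the mean value theorem and uniform integrability give
$$\mathbb E(\hat\rho-\rho)^2\le(1+o(1))\frac{\sigma^6u^2}{2k\nu^2}=(1+o(1))\frac{\sigma^6\log(n/k)}{k\nu^2}.$$
Letting $\nu\uparrow1$ completes the proof. ∎

### A.3. Proof of Proposition 5.2

For $\{j,l,m\}=\{1,2,3\}$, compute Kendall's tau between coordinates $j$ and $l$ on the $k$ observations largest in coordinate $m$. Condition on the latent threshold $u'$, as in Appendix A.2. Up to increasing maps, the pairs are then i.i.d. copies of $(b_jW_{u'}+\varepsilon_j,\ b_lW_{u'}+\varepsilon_l)$. Here $b_j=\rho_{jm}/\sqrt{1-\rho_{jm}^2}$, and $(\varepsilon_j,\varepsilon_l)$ is standard bivariate normal with the partial correlation $\rho_{jl\cdot m}$. This is the Gaussian case of the conditional representation of Heffernan and Tawn [11].

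By (A.6) and the variance bound for bounded U-statistics, the vector of the three statistics is within $O_{L^2}(k^{-1/2})$ of its mean at $u'=u$. That mean is a known function $\boldsymbol\mu_n$ of the correlation matrix.

Each coordinate of $\boldsymbol\mu_n$ has the form $\mathbb E\,\Psi(b_jW',b_lW',\rho_{jl\cdot m})$. Here $W'$ is the difference of two independent copies of $W_u$, and $\Psi$ is a signed sum of normal quadrant probabilities. On the relevant range, $\Psi$ has bounded derivatives up to order two. As $W'\to0$ in $L^2$, the map $\boldsymbol\mu_n$ converges in $C^1$ to the map with coordinates $(2/\pi)\arcsin\rho_{jl\cdot m}$.

This limit has a smooth inverse, because the three partial correlations determine the inverse correlation matrix up to diagonal scaling [4]. Hence, for large $n$, $\boldsymbol\mu_n$ is bi-Lipschitz on the given compact convex set, with constants independent of $n$. The minimum distance estimator therefore has mean squared error $O(1/k)$. ∎

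## Appendix B. Auxiliary result for Section 4

**Lemma B.1.** *Let $(U_i,V_i)$, $i\le n$, be i.i.d. with $\mathcal I:=\chi^2(P_{UV}\,\|\,P_U\otimes P_V)<1$. The joint law of the two separate unordered samples is within $\frac12\sqrt{\mathcal I/(1-\mathcal I)}$, in total variation, of the product of their laws.*

*Moreover, suppose that $U$ and $V$ differ from a dummy value $*$ with probabilities $\pi_U,\pi_V\le1/2$. Suppose that, where both differ from $*$, their joint law has a density $\varrho$ with respect to $P_U\otimes P_V$. Then, without assuming $\mathcal I<1$,*
$$\mathcal I\le2\pi_U+2\pi_V+\mathcal J,\qquad \mathcal J=\int_{U\ne*,\,V\ne*}\varrho^2\,d(P_U\otimes P_V). \tag{B.1}$$

*Proof.* Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the conditional expectation operator between $U$ and $V$. Then $\sum_{j\ge1}\lambda_j^2=\mathcal I$. Consider the likelihood ratio of the broken sample with respect to two independent samples. By [1] and [13, Theorem 1], its second moment is the coefficient of $x^n$ in $\prod_{j\ge0}(1-x\lambda_j^2)^{-1}$. This is at most $\prod_{j\ge1}(1-\lambda_j^2)^{-1}\le(1-\mathcal I)^{-1}$. The first claim follows from Cauchy–Schwarz.

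For (B.1), split the integral defining $1+\mathcal I$ into four parts. The point $(*,*)$ contributes at most one. The two mixed parts contribute at most $\pi_U/(1-\pi_V)$ and $\pi_V/(1-\pi_U)$. The remaining part is $\mathcal J$. ∎
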